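\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}

\title{On deriving the universal distribution of $B^{-1}X$\\
for spherically symmetric random matrices\\ by back substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A=(B,X)$ be a real or complex $m\times(m+n)$ random matrix with a
probability density of the form $f(\tr AA^\dagger)$, the block $B$ being
square. Feinberg showed that $Z=B^{-1}X$ has a matrix variate
$t$-distribution which does not depend on $f$. We give an elementary proof,
in which the system $BZ=X$ is solved one row at a time. Given the rows
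already found, the next row is a Student vector, and the conditional
densities telescope. The only integral evaluated is a one-dimensional
Gaussian integral, and it supplies the normalization constant along with the
density. Feinberg's extension of Girko's result, on linear systems whose
coefficients have a spherically symmetric density, follows in a few lines.
\end{abstract}

\noindent AMS \emph{subject classifications}: 60B20, 60E05, 62H10

\section{Introduction}

This note gives an elementary proof of Feinberg's theorem \cite{feinberg} on
the probability density function (p.d.f.) of $B^{-1}X$, where the joint
density of the entries of $B$ and $X$ depends only on the sum of their
squared moduli.

The mechanism is already visible for two equations in two unknowns, whose
coefficients and right-hand sides are independent standard normal variables.
Rotate the pair of equations so that the first unknown drops out of the second
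one:
\[
 rz_1+vz_2=x_1\,,\qquad wz_2=x_2\,.
\]
Here $r$ is the length of the original first column, while $v,w,x_1,x_2$ are
again standard normal, and all five variables are independent. Thus $z_2$ is a
Cauchy variable. Once $z_2$ is known, $z_1=(x_1-vz_2)/r$ is a normal variable
of variance $1+z_2^2$ divided by $r$, that is, a scaled Student variable. The
joint density is therefore
\begin{equation}\label{twobytwo}
 \frac{1}{\pi(1+z_2^2)}\cdot\frac{1+z_2^2}{2(1+z_1^2+z_2^2)^{3/2}}
 =\frac{1}{2\pi(1+z_1^2+z_2^2)^{3/2}}\,.
\end{equation}
The new numerator has cancelled the old denominator. We shall see that the
same cancellation takes place at every step of back substitution, for any
number of equations and right-hand sides. The passage from normal variables to
a general spherically symmetric density is immediate, since a linear system
keeps its solution when it is multiplied by a scalar. Earlier proofs, and the
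classical ideas used here, are discussed in Remarks \ref{earlier} and
\ref{credit}.

\section{The distribution of $B^{-1}X$ for real random matrices}

Fix $m,n\ge1$. Let $A$ be a real $m\times(m+n)$ random matrix with p.d.f.
\begin{equation}\label{jpd}
 G(A)=f(\tr AA^T)\,,
\end{equation}
where $f\ge0$ is any measurable function for which $\int G(A)\,dA=1$. Let $B$
consist of $m$ prescribed columns of $A$, and $X$ of the other $n$. Since $G$
is symmetric in the columns, we may suppose that $A=(B,X)$. The set
$\det B=0$ has Lebesgue measure zero, so $B^{-1}X$ exists almost surely.

We call a vector or matrix \emph{Gaussian} if its entries are independent,
each with density $e^{-\pi|t|^2}$. If $g$ is a Gaussian row vector and $K$ is
a fixed matrix with linearly independent columns, then $w=gK$ has the usual
normal density
\begin{equation}\label{normal}
 (\det\Sigma)^{-1/2}\,e^{-\pi w\Sigma^{-1}w^T}\,,\qquad \Sigma=K^TK\,.
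\end{equation}
Write $S_d=2\pi^{d/2}/\Gamma(d/2)$ for the area of the unit sphere in
$\mathbb R^d$. The length of a Gaussian $d$-vector has density
$S_d\,r^{d-1}e^{-\pi r^2}$, and hence, by rescaling $r$,
\begin{equation}\label{radial}
 \int_0^\infty r^{d-1}e^{-\pi sr^2}\,dr=\frac{1}{S_d\,s^{d/2}}\,,\qquad s>0\,.
\end{equation}
Besides these facts we need only the identity $\det(\one+UV)=\det(\one+VU)$.

The following is Theorem 2.1 of \cite{feinberg}, together with the value of
its constant.

\begin{theorem}\label{real}
For every p.d.f. of the form \eqref{jpd}, the matrix $Z=B^{-1}X$ has the
p.d.f.
\begin{equation}\label{result}
 P_m(Z)=\frac{C_{m,n}}{[\det(\one+ZZ^T)]^{\frac{m+n}{2}}}\,,\qquad
 C_{m,n}=\prod_{j=1}^m\frac{S_j}{S_{n+j}}\,.
\end{equation}
In particular, the distribution of $Z$ does not depend on $f$.
\end{theorem}

\begin{remark}\label{earlier}
The density \eqref{result} belongs to the matrix variate $t$ family
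\cite{dickey,gn}. Before \cite{feinberg}, Phillips had derived that family
from an inversion formula for matrix quotients \cite{phillips85}, and had
obtained the matrix Cauchy law for quotients of blocks of spherical matrices
using invariant measures on manifolds \cite{phillips89}.\footnote{Our
description of these two papers rests on their abstracts.} Feinberg
substitutes $X=BZ$ and then rescales $B$ in the resulting $m^2$-dimensional
integral. He treats the remaining constant by the Jacobian of the singular
value decomposition and a Selberg integral. Later proofs \cite{fm,dg} make the
same first substitution, and then integrate over positive definite matrices
with the help of the Wishart Jacobian.

The proof below is simpler in that it needs none of these matrix Jacobians or
matrix integrals. Its only calculation concerns a single vector, and no
separate argument is needed for the constant. One qualification should be
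made. If the value of the constant is not wanted, Feinberg's proof can be cut
down to its two substitutions, since normalization then replaces his Lemma 2.1
(compare his Remark 2.6). Our proof is not shorter than that abridgement. What
it gains over it is the elementary method and the explicit constant.
\end{remark}

\begin{remark}\label{credit}
The ingredients are classical. Reducing a scale invariant statistic to the
Gaussian case is standard in the theory of elliptical distributions \cite{fz}.
The elimination step is the first step of Bartlett's decomposition
\cite{bartlett}, carried out by a Householder reflection. Lemma \ref{student}
is the usual calculation of the multivariate Student density \cite{cornish}.
The closest precedents for the telescoping are the factorization of the matrix
$t$ density into conditional Student densities \cite{dickey,gn}, and Hua's
evaluation of determinantal integrals one column at a time \cite{hua}. Both
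start from the formula for the density. Here we read the factors off the
equations $BZ=X$, and the formula is the outcome.
\end{remark}

We begin with the calculation for one row.

\begin{lemma}\label{student}
Let the row $n$-vector $w$ have the density \eqref{normal}, and let $r$ be the
length of a Gaussian $m$-vector independent of $w$. Then $y=w/r$ has the
density
\begin{equation}\label{onerow}
 \frac{S_m}{S_{m+n}}\,
 \frac{(\det\Sigma)^{\frac{m+n-1}{2}}}{[\det(\Sigma+y^Ty)]^{\frac{m+n}{2}}}\,.
\end{equation}
\end{lemma}

\begin{proof}
Put $q=y\Sigma^{-1}y^T$. Given $r$, the density of $y$ is
$r^n(\det\Sigma)^{-1/2}e^{-\pi qr^2}$. By \eqref{radial}, its average over $r$
is
\[
 \frac{S_m}{(\det\Sigma)^{1/2}}\int_0^\infty r^{m+n-1}e^{-\pi(1+q)r^2}\,dr
 =\frac{S_m}{S_{m+n}}\,\frac{1}{(\det\Sigma)^{1/2}\,(1+q)^{\frac{m+n}{2}}}\,.
\]
This is \eqref{onerow}, because
$1+q=\det(\one+\Sigma^{-1}y^Ty)=\det(\Sigma+y^Ty)/\det\Sigma$.
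\end{proof}

\begin{proof}[Proof of Theorem \ref{real}]
The matrix $Z$ depends only on the direction $A/\sqrt{\tr AA^T}$, which is
uniformly distributed on the unit sphere whatever $f$ is. We may therefore
take $A$ to be Gaussian. We argue by induction on $m$.

Let $c$ be the first column of $A$, let $r=|c|$, and let $\mathcal O$ be the
reflection which takes $c$ to $(r,0,\ldots,0)^T$ (the identity, if these
vectors coincide). Separate the first rows of $\mathcal OA$ and of $Z$:
\begin{equation}\label{split}
 \mathcal OA=\begin{pmatrix} r&v&x\\ 0&B'&X'\end{pmatrix},\qquad
 Z=\begin{pmatrix} y\\ Z'\end{pmatrix},
\end{equation}
where $B'$ is $(m-1)\times(m-1)$. Given $c$, the other columns of $A$ are
independent Gaussian vectors and $\mathcal O$ is a fixed orthogonal matrix.
Hence $v,x,B',X'$ are Gaussian, and independent of each other and of $r$. The
equation $\mathcal OBZ=\mathcal OX$ now says that
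\begin{equation}\label{back}
 Z'=B'^{-1}X'\,,\qquad y=\frac{x-vZ'}{r}\,.
\end{equation}
Thus $Z'$ is independent of $(r,v,x)$, and by the induction hypothesis it has
the density
\begin{equation}\label{previous}
 P_{m-1}(Z')=\frac{C_{m-1,n}}{(\det\Sigma)^{\frac{m+n-1}{2}}}\,,\qquad
 \Sigma=\one+Z'^TZ'\,.
\end{equation}
For $m=1$ no hypothesis is needed: $v$ and the primed blocks are absent,
$\Sigma=\one$, and the factor \eqref{previous} is $C_{0,n}=1$.

Given $Z'$, the numerator $x-vZ'$ has the normal density \eqref{normal} with
this same $\Sigma$, as one sees by taking $g=(x,v)$ and
$K=\binom{\one}{-Z'}$. By Lemma \ref{student}, the conditional density of $y$
is \eqref{onerow}. In the product of \eqref{previous} and \eqref{onerow} the
powers of $\det\Sigma$ cancel, and the constants combine into $C_{m,n}$. Since
\[
 \det(\Sigma+y^Ty)=\det(\one+Z^TZ)=\det(\one+ZZ^T)\,,
\]
the product is \eqref{result}.
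\end{proof}

\begin{remark}\label{rows}
By \eqref{back}, deleting the first row of $Z$ turns $P_m$ into $P_{m-1}$. As
$P_m$ is symmetric in the rows, any $k$ prescribed rows of $Z$ have the joint
density $P_k$.
\end{remark}

\begin{remark}\label{integrals}
The two matrix integrals studied in Section 2 of \cite{feinberg} are now
by-products. First, since $P_m$ has total mass one,
\[
 \int\frac{dZ}{[\det(\one+ZZ^T)]^{\frac{m+n}{2}}}=\frac1{C_{m,n}}
 =\pi^{\frac{mn}{2}}\prod_{j=1}^m
 \frac{\Gamma\left(\frac j2\right)}{\Gamma\left(\frac{n+j}{2}\right)}\,.
\]
Second, for every $f$ as in \eqref{jpd},
\begin{equation}\label{cint}
 \int f(\tr BB^T)\,|\det B|^n\,dB=C_{m,n}\,.
\end{equation}
Indeed, in polar coordinates on $\mathbb R^{m^2}$ the left side involves $f$
only through $\int_0^\infty\rho^{m(m+n)-1}f(\rho^2)\,d\rho$, which is fixed by
the normalization of \eqref{jpd}. So it equals $\mathbb E|\det B|^n$ for a
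Gaussian $B$. Now $|\det B|=r\,|\det B'|$ by \eqref{split}, and
$\mathbb E\,r^n=S_m/S_{m+n}$ by \eqref{radial}, so \eqref{cint} follows by
induction.
\end{remark}

\begin{example}\label{vector}
When $n=1$ the product defining the constant telescopes as well, to
$S_1/S_{m+1}$. The vector $Z$ then has the multivariate Cauchy density
\begin{equation}\label{cauchy}
 P_m(Z)=\frac{2}{S_{m+1}}\,\frac{1}{(1+Z^TZ)^{\frac{m+1}{2}}}\,.
\end{equation}
For $m=2$ this is \eqref{twobytwo}.
\end{example}

\section{The distribution of $B^{-1}X$ for complex random matrices}

Now let $A=(B,X)$ be a complex $m\times(m+n)$ matrix, and take all densities
with respect to Lebesgue measure on real and imaginary parts. The function
$e^{-\pi|t|^2}$ is a probability density on $\mathbb C$ too, so the definition
of a Gaussian matrix stays as it was. The next statement is Theorem 3.1 of
\cite{feinberg}, again with its constant evaluated.

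\begin{theorem}\label{complex}
If the complex matrix $A$ has a p.d.f. of the form $f(\tr AA^\dagger)$, then
$Z=B^{-1}X$ has the p.d.f.
\begin{equation}\label{resultc}
 P(Z)=\frac{\widetilde C_{m,n}}{[\det(\one+ZZ^\dagger)]^{m+n}}\,,\qquad
 \widetilde C_{m,n}=\prod_{j=1}^m\frac{S_{2j}}{S_{2(n+j)}}\,.
\end{equation}
\end{theorem}

\begin{proof}
As before, we may take $A$ to be Gaussian. Replace $\mathcal O$ by a unitary
matrix, depending only on $c$, which takes $c$ to $(r,0,\ldots,0)^T$. (The
adjoint of the matrix obtained by orthonormalizing $c,e_2,\ldots,e_m$ will do.)
Then \eqref{split} and \eqref{back} hold, with the same independence
properties, and $r$ has the density $S_{2m}\,r^{2m-1}e^{-\pi r^2}$.

Put $\Sigma=\one+Z'^\dagger Z'$ and $q=y\Sigma^{-1}y^\dagger$. Given $Z'$ and
$r$, the row $y$ has the complex normal density
$r^{2n}(\det\Sigma)^{-1}e^{-\pi qr^2}$. Averaging over $r$ by \eqref{radial},
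and using $1+q=\det(\Sigma+y^\dagger y)/\det\Sigma$, we find that the density
of $y$ given $Z'$ is
\[
 \frac{S_{2m}}{S_{2(m+n)}}\,\frac{1}{(\det\Sigma)\,(1+q)^{m+n}}
 =\frac{S_{2m}}{S_{2(m+n)}}\,
 \frac{(\det\Sigma)^{m+n-1}}{[\det(\one+Z^\dagger Z)]^{m+n}}\,.
\]
By induction, $Z'$ has the density
$\widetilde C_{m-1,n}(\det\Sigma)^{-(m+n-1)}$, this factor being $1$ when
$m=1$. The product of the two is \eqref{resultc}.
\end{proof}

The argument of Remark \ref{integrals}, with all dimensions doubled and with
$\mathbb E\,r^{2n}=S_{2m}/S_{2(m+n)}$, identifies $\widetilde C_{m,n}$ with
$\int f(\tr BB^\dagger)\,|\det B|^{2n}\,dB$. This is the form in which the
constant appears in \cite{feinberg}.

\section{Linear equations with random coefficients: Feinberg's extension of a
result due to Girko}

Let $A=(B,X)$ be real again, let $b$ be a random column $m$-vector, and fix
$u\in\mathbb R^n$. Consider the system
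\begin{equation}\label{system}
 Bz=b-Xu
\end{equation}
for the unknown $z\in\mathbb R^m$. Girko \cite{girko} found the distribution
of each component $z_i$ when the entries of $A$ and $b$ are independent and
have a common symmetric stable law. In the normal case it is the Cauchy
distribution of width $\beta=\sqrt{1+u^Tu}$. Theorem 4.2 of \cite{feinberg}
extends this case to spherically symmetric densities and to the whole vector
$z$. It is proved there by a separate calculation, but it can be reduced to
Example \ref{vector}.

\begin{theorem}\label{linear}
If $(A,b)$ has a p.d.f. of the form $f(\tr A^TA+b^Tb)$, then the solution of
\eqref{system} has the p.d.f.
\begin{equation}\label{resultg}
 P(z;u)=\frac{2}{S_{m+1}}\,\frac{\beta}{(\beta^2+z^Tz)^{\frac{m+1}{2}}}\,.
\end{equation}
\end{theorem}

\begin{proof}
The solution depends only on the direction of $(A,b)$, so we may take $(A,b)$
to be Gaussian. Then $g=(b-Xu)/\beta$ is a Gaussian vector independent of $B$,
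and $z=\beta B^{-1}g$. Rescaling \eqref{cauchy} by $\beta$ gives
\eqref{resultg}.
\end{proof}

In \cite{feinberg} the constant is also written as
$\int|\det B|\,f(\tr A^TA)\,dA$. Polar coordinates reduce this integral to the
Gaussian case, as in Remark \ref{integrals}, and there it equals
$\mathbb E|\det B|=C_{m,1}=2/S_{m+1}$.

\begin{corollary}
Under the hypothesis of Theorem \ref{linear}, each $z_i/\beta$, and each ratio
$z_i/z_j$ with $i\ne j$, has the standard Cauchy distribution.
\end{corollary}

\begin{proof}
Apply Remark \ref{rows}, with $n=1$, to $z/\beta$. The case $k=1$ is the first
assertion. The case $k=2$ shows that $(z_j,z_i)$ has a circularly symmetric
density, so the second assertion is Theorem \ref{real} with $m=n=1$.
\end{proof}

\end{document}
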